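# Prediction Games with Arbitrary Feedback and Loss against Predictors with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequence prediction under partial feedback when the player competes with a pool of finite-state predictors, each reacting to the feedback produced by its own actions. A player who stops imitating such a predictor may no longer know what it would do next.

We show that every finite game falls into one of two cases. Either for every $\delta<1$ the regret over $T$ rounds can be made $o(T)$ against all pools with $T^\delta$ states, or for every $\delta>0$ some pool with $T^\delta$ states forces regret $\Omega(T)$. Unless the game has a dominant action, a linear system decides between the two cases. It is a form of the system $FG=L$ of Piccolboni and Schindelhauer in which the loss of an action may be estimated only from actions at least as informative as it.

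These results concern sequences fixed in advance. We also classify all finite games against an adversary who sees the player's past actions. There a pool of constant size forces linear regret, unless the game has a dominant action or reduces to full information.

## 1 Introduction

A sender on a link of varying bandwidth chooses a rate and learns only whether it was too high. Piccolboni and Schindelhauer [PS00] showed that the sender can do almost as well as the best fixed rate, whatever the cost of a wrong choice. The natural competitors of such a sender, however, are protocols, which raise and lower the rate according to the congestion they have met. Can the sender do almost as well as the best protocol in a given collection?

The obstacle is that the next rate of a protocol depends on feedback it *would* have received. Once the sender tries a different rate, this feedback is missing and the state of the protocol becomes uncertain. The experiment that measures how well a protocol is doing may thus destroy the ability to follow it.

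Against constant predictors, finite games are well understood. The paper [PS00] determines which games admit sublinear regret. Later work [CLS06, BFP+14, LS19] shows that the optimal regret is always of order $0$, $T^{1/2}$, $T^{2/3}$ or $T$, and [Lat22] treats infinite outcome sets and Rustichini's regret. The conclusion of [PS00] raises the question of pools of general predictors. In the expert model it refers to [ACFS02], the advice of every predictor is handed to the player in each round, so the obstacle above does not arise. Nor does it arise for finite-state predictors with full information [FMG92].

The closest earlier work is that of Feige, Koren and Tennenholtz [FKT14], who identified the obstacle for bandit feedback. Against pools with $M$ states in total they obtain regret $O(\sqrt M\,T\ln\ln T/(\ln T)^{1/4})$. They also prove a lower bound of $\Omega(T/(\ln T)^{3/2})$ with real-valued rewards. In their setting, following a predictor reveals its loss. This fails once feedback and loss are decoupled.

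We give the characterization for arbitrary feedback and loss, for pools with $T^\delta$ states, that is, with $\delta\log_2T$ bits of memory. Informally, sublinear regret is possible exactly when every action worth playing can be evaluated without giving up its feedback. The criterion can be checked in polynomial time. For bandwidth allocation the answer depends on the cost. Of the two cost functions of Karp et al. [KKPS00], one admits sublinear regret and the other does not.

Section 2 defines the problem. Section 3 gives an algorithm for the case of observed losses. Section 4 examines its scope and derives the criterion. Section 5 gives the general algorithm and proves that no algorithm succeeds on further games. Section 6 treats adaptive adversaries, and Section 7 lists what remains open.

## 2 The Model

In round $t=1,\dots,T$ the adversary has an outcome $y_t\in[R]$ and the player chooses an action $g_t\in[K]$. The player suffers the loss $\ell(y_t,g_t)\in[0,1]$ and sees only the feedback $f(y_t,g_t)$. We may assume that feedback values lie in $[R]$. The matrices of $f$ and $\ell$ are $F$ and $L$, and $L_a\in\mathbb R^R$ is the loss column of action $a$.

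For a distribution $q$ on outcomes, let $\operatorname{opt}(q)=\min_a qL_a$. An action attaining this minimum is *optimal at* $q$. We call $q$ *positive* if it has full support. An action is *dominant* if it is optimal at every $q$.

A *pool with $M$ states* is a deterministic automaton. Each state prescribes an action, and the next state is a function of the current state and the feedback of that action. Each initial state $x$ defines a predictor, whose action in round $t$ on the sequence $y_1,y_2,\dots$ we denote by $g_t^x$. Several separate machines form a pool by disjoint union. The regret is

$$\mathbf E\Big[\sum_{t=1}^T\ell(y_t,g_t)-\min_x\sum_{t=1}^T\ell(y_t,g_t^x)\Big].$$

The player knows the game, the pool and $T$, and may randomize. Until Section 6 the sequence is fixed in advance. We write $\operatorname{Reg}_T(M)$ for the largest minimax regret of a pool with at most $M$ states. Constants may depend on the game and on $\delta$, and $T$ is assumed large. The symbol $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise.

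## 3 The Basic Algorithm

We begin with a simpler problem having $n$ steps and $M$ states. For each step $i$ and state $x$, a score in $[0,1]$ and a successor state are fixed in advance. In step $i$ the player selects one state, pays its score, and learns that score and the successor. To *follow* a state is to keep selecting its successors. The player competes with a *reference*, which follows some initial state throughout.

Suppose $M\le n^\delta$ with $0<\delta<1$, and set

$$\kappa=\lceil 13/(1-\delta)\rceil,\qquad N=\lfloor(\ln n)^{1/(\kappa+8)}\rfloor,\qquad b=N^\kappa,\qquad B=N^4b .$$

Let $D$ be the largest integer with $B^D\le n/N$, and put $\lambda=2\ln N/((1-\delta)D)$. Then

$$D=(1-o(1))\ln n/\ln B=\Omega(N^{\kappa+8}/\ln N).$$

Cut the steps into intervals of length $B^D$, ignoring a remainder of at most $n/N$ steps. View each interval as a complete $B$-ary tree whose leaves are steps. The children of a node are grouped into $N^4$ consecutive *segments* of $b$ children each. The algorithm calls Play on each root (Fig. 1). It uses the bandit algorithm Exp3, whose expected regret with $N$ arms and $s$ rounds of losses in $[0,1]$ is $O(\sqrt{sN\ln N})$ [ACFS02].

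```
Hold(segment, θ)
  start with no candidate
  for each child u of the segment, in order
    if there is a candidate
      follow it through u
      discard it if its average score on u exceeds θ
    else with probability 1/N:  candidate := Search(u)
         otherwise:             Play(u)

Search(v)
  if v is a leaf: select a uniform state, return its successor
  choose a segment of v uniformly
  with probability 1/2: Hold(segment, θ), θ uniform in {1/N,...,1}
  otherwise: candidate := Search(u), u uniform in the segment
  follow the candidate to the end of v and return its state
  (unspecified selections and return values are arbitrary)

Play(v)
  if v is a leaf: select any state
  else with probability 1-λ: call Play on every child
       otherwise: run Exp3 over the segments with arms
         θ in {1/N,...,1}; arm θ runs Hold(segment, θ),
         and its loss is the average score paid on the segment
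```

Figure 1: The basic algorithm.

Holding a candidate while it meets a threshold, at a scale where the reference is nearly constant, is the idea of [FKT14]. Lemma 1 is a version of their local repetition lemma. The recursive search is what allows polynomially many states.

Let $r(v)$ be the average score of the reference on the node $v$. An internal node $v$ is *calm* if $|r(u)-r(v)|\le1/N$ for all its children $u$. Let $v_D,\dots,v_0$ be a uniformly random path from a root to a leaf.

**Lemma 1** *The expected number of internal nodes on the path that are not calm is at most $BN^2$.*

**Proof:** The values $r(v_D),\dots,r(v_0)$ form a martingale in $[0,1]$, so its expected squared increments sum to at most $1$. At a node that is not calm, the conditional expected squared increment is at least $1/(BN^2)$. ∎

For a calm node $v$, let $\theta_v$ be the least threshold in $\{1/N,\dots,1\}$ that is at least $r(u)$ for all children $u$. Thus $\theta_v\le r(u)+3/N$. Let $a(u)$ be the probability that Hold, run with $\theta_v$ on the segment of $u$, reaches $u$ with no candidate. If $v$ is not calm, put $a(u)=0$ for its children. Finally let $A=\sum_{h<D}a(v_h)$.

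**Lemma 2** $\mathbf E[b^A]\le M(2N^2)^D$.

**Proof:** Let $p(v)$ be the probability that Search$(v)$ returns the state of the reference. At a leaf, $p\ge1/M$.

At a calm node, Hold with threshold $\theta_v$ never discards the reference. Hence the events that it acquires the reference at different children are disjoint. Adding the two branches of Search gives, at every internal node,

$$p(v)\ \ge\ \sum_u\frac1{2N^4}\Big(\frac{a(u)}{N^2}+\frac1b\Big)p(u)\ \ge\ \frac1{2N^2}\cdot\frac1B\sum_u b^{a(u)}p(u),$$

where we used $b^a\le1+ba$ for $a\in[0,1]$. Iterate, and use $p\le1$ at the root. ∎

**Theorem 1** *If $M\le n^\delta$ with $\delta<1$, the expected total score of the basic algorithm exceeds that of the reference by at most $O(n/(\ln n)^c)$, where $c=c(\delta)>0$.*

**Proof:** Let $G(v)$ be the positive part of the difference between the expected average score of Play$(v)$ and $r(v)$. Consider Hold with threshold $\theta_v$ on a segment of a calm node $v$. Its children are of three kinds.

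- A child $u$ is passed to Play with probability at most $a(u)$. This contributes at most $a(u)G(u)$.
- A child that is searched, or on which a candidate is discarded, contributes at most $1$. Each discarded candidate comes from its own search, so the expected number of these children is at most $2b/N$.
- Every other child contributes at most $\theta_v-r(u)\le3/N$.

Exp3 adds $O(1/N)$ to the average score. Therefore, for every internal node,

$$G(v)\le\frac1B\sum_u\big(1-\lambda+\lambda a(u)\big)G(u)+O(\lambda/N)+\lambda\,[v\text{ is not calm}].$$

Since $G\le1$ at the leaves, Lemma 1 gives

$$G(\text{root})\le\mathbf E\big[e^{-\lambda(D-A)}\big]+O(\lambda D/N)+\lambda BN^2 .$$

By Lemma 2 and Markov's inequality, with probability at least $1-1/N$,

$$A\le\log_b(NM)+D\log_b(2N^2)\le\Big(\frac{\delta(\kappa+4)+2}{\kappa}+o(1)\Big)D\le\frac{1+\delta}2D .$$

The first term is thus at most $2/N$. The other two are $O(\ln N/N)$. ∎

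## 4 Applications, Limits and Extensions

Theorem 1 applies directly to the multi-armed bandit, with rounds as steps and losses as scores. It also applies if the loss becomes a function of the action and its feedback after a common vector $z$ is subtracted from all columns, since this leaves the regret unchanged.

In other games the loss of an action $a$ must be estimated by playing other actions. We can do this and keep following a predictor, provided the action played determines the feedback of $a$.

A *cell* of an action $a$ is a nonempty set of the form $\{y:f(y,a)=s\}$. We say that $b$ *refines* $a$, written $b\succeq a$, if each cell of $b$ lies in a cell of $a$. An action refining all actions is *revealing*. Define

$$V_a=\operatorname{span}\{\mathbf 1_C:\ C\text{ is a cell of some }b\succeq a\}.$$

Every $V_a$ contains the constant vectors, and $b\succeq a$ implies $V_b\subseteq V_a$.

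A predictor may play a costly action for the sake of its feedback, so we cannot disregard every action that is never optimal. We can only replace an action by its refinements. Put

$$E(q)=\{a:\ qL_a\le qL_b\text{ for all }b\succeq a\},$$

and call $a$ *useful* if $a\in E(q)$ for some positive $q$.

**Lemma 3** *For every action $a$ there is a distribution on useful refinements of $a$ whose average loss column $\tilde L_a$ satisfies $\tilde L_a\le L_a$ coordinatewise.*

**Proof:** The polyhedron $\operatorname{conv}\{L_b:b\succeq a\}+\mathbb R_+^R$ contains $L_a$, so $L_a$ is at least some convex combination of its vertices. Each vertex is a column $L_b$ with $b\succeq a$. It is the unique minimizer on the polyhedron of some linear functional $q$, which must be positive. All refinements of $b$ refine $a$, so $b\in E(q)$. ∎

We call the game **traceable** if there is a vector $z\in\mathbb R^R$ such that

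$$L_a-z\in V_a\qquad\text{for every useful action }a. \tag{1}$$

Let $F'$ be the matrix of cell indicators and $L'$ the matrix of the columns $L_a-z$ of useful actions. Then (1) says that $F'G=L'$ for a matrix $G$ whose entry for a cell of $b$ and an action $a$ vanishes unless $b\succeq a$. Usefulness is decided by linear programming, and (1) is a linear system.

When (1) fails, it already fails at a single distribution.

**Lemma 4** *If the game is not traceable, there are a positive $\bar q$ and vectors $v_a\perp V_a$, for $a\in E(\bar q)$, such that*

$$\sum_a v_a=0\qquad\text{and}\qquad\sum_a v_aL_a<0 .$$

**Proof:** Fix a positive $q$. The tuples $(z+w_a)_{a\in E(q)}$ with $z\in\mathbb R^R$ and $w_a\in V_a$ form a subspace. Its orthogonal complement consists of the tuples $(v_a)$ with $v_a\perp V_a$ and $\sum_av_a=0$. If the conclusion fails, then for each positive $q$ there is therefore a vector $z_q$ with $L_a-z_q\in V_a$ for all $a\in E(q)$.

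Every action has a refinement in $E(q)$, namely its cheapest refinement at $q$. Hence $\bigcap_{a\in E(q)}V_a$ equals $W=\bigcap_{a\in[K]}V_a$, and $z_q$ is unique modulo $W$. For $q'$ near $q$ we have $E(q')\subseteq E(q)$, so $z_{q'}\equiv z_q$ modulo $W$. The positive distributions form a connected set. Thus one vector $z$ serves for all of them, which gives (1). ∎

In the quality control problem of [PS00], testing an item shows the outcome. Every $V_a$ is then $\mathbb R^R$, and the game is traceable for any loss.

In bandwidth allocation, $R=K$ and $f(y,g)=[y\ge g]$. A rate $g\ge2$ is refined only by itself, while $V_1=\mathbb R^R$. The game is therefore traceable exactly when

$$\ell(y,g)=z(y)+\alpha_g+\beta_g[y\ge g]\qquad(g\ge2)$$

for some $z,\alpha,\beta$. Up to scaling, the *severe* cost of [KKPS00] is $y-g[y\ge g]$, which has this form. Their *gentle* cost is $y-g$ for $y\ge g$ and a positive multiple of $g-y$ otherwise. For $K\ge4$ it is not traceable, because $L_4-L_2$ takes different values at $y=2$ and $y=3$.

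The criterion cuts across the classification in [BFP+14]. The gentle cost has regret of order $T^{1/2}$ against constant predictors. Binary prediction in which the outcome is seen only by paying for a separate action has regret of order $T^{2/3}$, yet it is traceable.

## 5 The General Algorithm

In a traceable game there are coefficients $G_a(b,s)$ such that, for every useful $a$,

$$L_a(y)-z(y)=\sum_{b\succeq a}G_a(b,f(y,b)).$$

Let $n_a$ be the number of refinements of $a$. Put $\gamma=1/\ln T$ and $Z=1+\|z\|_\infty$. The general algorithm is shown in Fig. 2.

```
Run the basic algorithm, one step being ⌈(ln T)^6⌉ rounds.
When it selects a state, simulate the pool from that state:
  for each round of the step
    a  := the action of the current state
    a' := a useful refinement of a, drawn as in Lemma 3
    with probability 1-γ: play a' and record 0
    otherwise: play a uniform refinement b of a', observe s,
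               and record n_{a'} G_{a'}(b,s) / γ
    deduce the feedback of a and update the state
  successor := the state reached
  score := the average record, clipped to [-Z,Z], rescaled to [0,1]
```

Figure 2: The general algorithm.

**Theorem 2** *Every finite game $(F,L)$ satisfies exactly one of the following.*

- *It has a dominant action or is traceable. Then for every $\delta<1$ there is $c>0$ such that $\operatorname{Reg}_T(T^\delta)\le O(T/(\ln T)^c)$.*
- *It has no dominant action and is not traceable. Then $\operatorname{Reg}_T(T^\delta)=\Omega(T)$ for every $\delta>0$.*

**Proof of the first part:** A dominant action has regret at most zero, so suppose the game is traceable.

Toss the coins of Fig. 2 in advance, independently for every round and every action $a$. All scores and successors are then fixed, and Theorem 1 applies with a slightly larger $\delta$.

The states visited from a given state during a given step do not depend on these coins. A record is $O(1/\gamma)$ in absolute value and has mean $\tilde L_a(y_t)-z(y_t)\in[-Z,Z]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ the average record is within $\gamma$ of its mean for all steps and states.

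The state selected for a step is independent of the coins of that step. Hence the player's expected loss in a round, minus $z(y_t)$, is at most the expected record plus $\gamma$. For the best predictor, the mean record is at most its loss minus $z(y_t)$. The regret is thus at most $2Z\cdot O(T/(\ln T)^c)+O(\gamma T)$. ∎

**Proof of the second part:** We may assume $\delta<1$. We construct a pool, a random *hidden predictor* in it, and a random sequence that does not depend on the player. It suffices to show that every deterministic player loses $\Omega(T)$ more than the hidden predictor in expectation.

There are three ingredients. *Quizzes* punish a player who does not collect the feedback of some predictor. *Phases* give the hidden predictor an advantage that is invisible to a player following it. *Exchanges* erase the player's knowledge about all predictors but one.

**Quizzes.** The first lemma is the usual two-point argument.

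**Lemma 5** *There is $c_0>0$ such that for every large $n$ there are distributions $q^+,q^-$ with the following property. For any strategy, its expected excess losses over $n\operatorname{opt}(q^\pm)$ on $n$ independent draws from $q^\pm$ sum to at least $c_0\sqrt n$.*

**Proof:** If $\operatorname{opt}$ were linear, an action optimal at a positive distribution would be dominant. So this concave piecewise linear function has a kink. That is, there are a positive $q$, a direction $u$ and $c>0$ such that, for small $x>0$, the distributions $q^\pm=q\pm xu$ satisfy

$$\operatorname{opt}(q^+)+\operatorname{opt}(q^-)=2\operatorname{opt}(q)-cx .$$

The two excess losses of any action then sum to at least $cx$. Take $x$ to be a small multiple of $n^{-1/2}$, so that the two $n$-fold products are at total variation distance at most $1/2$. Each round contributes at least $cx/2$. ∎

If every action has a single cell, the player learns nothing. One fixed pair $q^\pm$ then forces linear regret against constant predictors. We may therefore assume that some action distinguishes two outcomes. The adversary can use these outcomes to *announce* a message in binary, which predictors read by playing that action. Each bit costs them at most $1$ relative to the player.

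Call a round *ambiguous for* $a$ if $f(\cdot,a)$ is not constant on the cell observed by the player. If the player's action does not refine $a$, some outcome makes the round ambiguous for $a$.

**Phases.** Take $\bar q$ and the vectors of Lemma 4, and put $\mu=\frac12\min_y\bar q(y)$. Fix a prime $p\ge\max(K,100R^3)$. List $E(\bar q)$ with repetitions as $(a_j)_{j\in\mathbb Z_p}$, giving the extra copies the zero vector. Then

$$v_j\perp V_{a_j},\qquad\sum_jv_j=0,\qquad\sum_jv_jL_{a_j}=-\Gamma<0 .$$

Since the $v_j$ sum to zero, there are vectors $u_s$, $s\in\mathbb Z_p$, with $u_s-u_{s-1}=v_s$ and $\sum_su_s=0$. For parameters $\theta\in(0,1)$ and $k$, put

$$q_s=\bar q+\theta k^{-1/2}u_s .$$

The entries of each $u_s$ sum to zero, so for large $k$ the $q_s$ are distributions with entries at least $\mu$. Their key property is

$$q_j(C)=q_{j-1}(C)\quad\text{for every cell }C\text{ of every refinement of }a_j. \tag{2}$$

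The *word* $j$ is the sequence of $pk$ actions consisting of $k$ copies of $a_j$, then $k$ copies of $a_{j+1}$, and so on cyclically. All words have the same expected loss $W_0$ under $\bar q$.

Two outcome sequences of length $pk$ are *separated* if every word receives different feedback on them. Every sequence is separated from some other one. Indeed, $E(\bar q)$ contains a refinement of each action, so some $a_i$ has at least two cells. Different words play $a_i$ in different blocks, and it suffices to change one outcome in each block.

Fix $\eta\in(0,1/2]$. A *phase with index* $j$ proceeds as follows.

1. With probability $\rho$ the phase is an *audit*. Otherwise a *scenario* $s$ is drawn with probability $(1+\eta[s=j]-\eta[s=j-1])/p$.
2. A sequence $Y$ of $pk$ independent outcomes is played. Outside an audit, the first $k$ have law $q_s$. All other outcomes of $Y$ have law $\bar q$.
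3. One round announces whether the phase is an audit.
4. In an audit, a uniform sign $\omega$ is drawn. Let $Y^\omega=Y$, and let $Y^{-\omega}$ be uniform among the sequences separated from $Y$. The pair $(Y^+,Y^-)$ is announced in a fixed number $n_1=n_1(k)$ of rounds. A quiz of $n$ independent draws from $q^\omega$ follows.
5. Outside an audit, these $n_1+n$ rounds all have outcome $1$.

We take $\rho=1/(2n_1)$. A predictor with index $j$ plays word $j$ and reads the announcements. In an audit its feedback determines $\omega$, and it plays optimally for $q^\omega$. In item 5 it plays optimally for outcome $1$.

**Lemma 6** *For every $\eta$ and $\Lambda>0$ one can choose $\theta,k,n$ so that the following holds. If $j$ is uniform and unknown to the player, the player's expected loss in the phase exceeds that of the predictor with index $j$ by at least $\Lambda$.*

**Proof:** Announcements cost the predictor at most $2$ in expectation. In the quiz and in item 5 it plays optimally for the true distribution. Its expected loss on $Y$ is

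$$W_0+(1-\rho)\theta\sqrt k\,\frac{\eta}{p^2}\sum_j(u_j-u_{j-1})L_{a_j}\ \le\ W_0-\frac{\Gamma\eta\theta}{2p^2}\sqrt k. \tag{3}$$

Call a round of $Y$ ambiguous for a word if it is ambiguous for the action of that word in the round. We distinguish two kinds of player.

Suppose first that on every $Y$ some word has fewer than $p$ ambiguous rounds. Let $B_i$ count the rounds in which the player fails to refine the action of word $i$, up to and including the $p$th ambiguous round for that word. Each such round is ambiguous with conditional probability at least $\mu$, so $\mathbf EB_i\le p/\mu$. All actions of the words lie in $E(\bar q)$. Comparing with a word that has fewer than $p$ ambiguous rounds gives

$$\sum_{t\le pk}\bar qL_{g_t}\ge W_0-\sum_iB_i .$$

It remains to account for the perturbation of the first $k$ rounds. The scenario is uniform, so this adds

$$(1-\rho)\,\theta k^{-1/2}\sum_{t\le k}\frac1p\sum_su_s\,\mathbf E_s[L_{g_t}]$$

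to the player's expected loss, where $\mathbf E_s$ refers to scenario $s$. By Pinsker's inequality, $q_s^{\otimes k}$ is within $O(\theta)$ of $\bar q^{\otimes k}$ in total variation. Since $\sum_su_s=0$, the displayed term is at least $-C\theta^2\sqrt k$, with $C$ depending only on the game. By (3), the player's total excess loss is at least

$$\Big(\frac{\Gamma\eta\theta}{2p^2}-C\theta^2\Big)\sqrt k-\frac{p^2}\mu-2 .$$

Choose $\theta$ small and then $k$ large, so that this is at least $\Lambda$. These choices do not depend on $n$.

Suppose instead that on some $Y$ every word has at least $p$ ambiguous rounds. Choose distinct rounds $t_i$, with $t_i$ ambiguous for word $i$. Change each $Y_{t_i}$ within the cell seen by the player, so that the feedback of word $i$ changes. The resulting sequence $Y'$ is separated from $Y$ and gives the player the same observations.

Now consider an audit announcing $(Y,Y')$. It can occur with true sequence $Y$ and $\omega=+$, or with true sequence $Y'$ and $\omega=-$. Each event has probability at least $c_k=\frac\rho2(\mu/R)^{pk}$, and the player enters the quiz with the same history in both. By Lemma 5 its total excess loss is at least $c_kc_0\sqrt n-pk-2$. Choose $n$ large. ∎

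**Exchanges.** Put

$$m=\Big\lfloor\frac{\delta\ln T}{4\ln p}\Big\rfloor,\qquad\mathbb G=\mathbb Z_p^m,\qquad Q=|\mathbb G|,$$

so that $T^{\delta/5}\le Q\le T^{\delta/4}$. The main memory of a predictor is an element of $\mathbb G^2$.

Exchanges are needed only if there is no revealing action. In that case take an action $e$ maximal under refinement and an action $e'$ that it does not refine. No action refines both.

An exchange consists of $r=\lceil C\ln T\rceil$ independent uniform outcomes. For each $\alpha\in\mathbb G$ we fix a sequence $c(\alpha)\in\{e,e'\}^r$ and tables $h_{\alpha,t}:[R]\to\mathbb G$. A predictor with memory $(\alpha,\beta)$ plays $c(\alpha)$ and moves to

$$(\beta+H(\alpha),\ \alpha),\qquad\text{where}\quad H(\alpha)=\sum_{t\le r}h_{\alpha,t}\big(f(y_t,c_t(\alpha))\big).$$

This is a Feistel permutation, as in [LR88], whose round function is supplied by the outcomes. The player can evaluate that function at essentially one point.

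**Lemma 7** *For a large constant $C$, the sequences and tables can be chosen as follows. For every player there is a function $\alpha_0$ of its observations $O$ such that, for each $\alpha$, replacing $H(\alpha)$ by an independent uniform element whenever $\alpha\ne\alpha_0$ changes the law of $(O,H(\alpha_0),H(\alpha))$ by at most $T^{-3}$ in total variation.*

**Proof:** Choose all sequences and table entries independently and uniformly. For $\alpha\ne\alpha'$ and $\chi,\chi'\in\mathbb G$ with $\chi\ne0$, define

$$\phi_t(y)=\chi\cdot h_{\alpha,t}\big(f(y,c_t(\alpha))\big)+\chi'\cdot h_{\alpha',t}\big(f(y,c_t(\alpha'))\big)\in\mathbb Z_p .$$

Call $t$ *degenerate* if $\phi_t$ agrees on two outcomes distinguished by $c_t(\alpha)$. This has probability at most $R^2/p\le1/(100R)$, independently for each $t$. By Chernoff's bound and a union bound over at most $Q^4$ choices, we can fix the sequences and tables so that:

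- any two sequences differ in at least $r/3$ places;
- every choice of $\alpha,\alpha',\chi,\chi'$ has at most $r/(24R)$ degenerate rounds.

In each round choose $o_t\in\{e,e'\}$ so that the player's action does not refine the other member of the pair. Let $c(\alpha_0)$ be a sequence nearest to $o$. For each $\alpha\ne\alpha_0$, the player then fails to refine $c_t(\alpha)$ in at least $r/6$ rounds. A round in which it fails to refine $c_t(\alpha)$ is ambiguous for that action with conditional probability at least $1/R$. By Azuma's inequality and a union bound, except with probability $Qe^{-\Omega(r)}$, every $\alpha\ne\alpha_0$ has at least $r/(12R)$ ambiguous rounds.

Condition on such observations $O$ and take $\alpha'=\alpha_0$. The outcomes are independent and uniform on the observed cells. In at least $r/(24R)$ rounds, $\phi_t$ is not constant on the observed cell. Hence, for all $\chi\neq0$ and all $\chi'$,

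$$\Big|\mathbf E\big[e^{2\pi i(\chi\cdot H(\alpha)+\chi'\cdot H(\alpha_0))/p}\ \big|\ O\big]\Big|\le e^{-\Omega(r)} .$$

By Fourier inversion, the replacement changes the conditional law by at most $Q^2e^{-\Omega(r)}$. ∎

In an *ideal exchange*, the shifts $H(\alpha)$ for $\alpha\ne\alpha_0$ are independent and uniform, and $H(\alpha_0)$ is disclosed. It acts on the conditional distribution of the hidden memory as an average of permutations. In particular, it never increases the largest probability. Put $J=\lceil25/\delta\rceil$.

**Lemma 8** *Starting from any distribution on $\mathbb G^2$, at some moment during any $3J(J+1)$ ideal exchanges the probabilities of all points but one differ by at most $T^{-4}$.*

**Proof:** Consider three consecutive exchanges and trace a final point backwards. A backward step maps $(\alpha,\beta)$ to $(\beta,\alpha-H(\beta))$. It is deterministic if $\beta=\alpha_0$, and otherwise makes the second coordinate uniform. After such a random step and one further step, the point is within $1/Q$ of uniform in total variation.

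There is exactly one final point $\xi'$ whose first two backward steps are deterministic. Write $\operatorname{osc}$ for maximum minus minimum. The triple of exchanges therefore has two properties.

- It maps any function $w$ to one that is within $\operatorname{osc}(w)/Q$ of the mean of $w$ outside $\xi'$.
- It maps a unit mass either to the unit mass at $\xi'$, or to a function with values in $[0,1/Q]$. We say that the mass is *kept* or *lost*, respectively.

After $i$ triples, write the distribution as $x_i\mathbf 1_{\xi_i}+w_i$, starting with $x_0=0$. At each triple, put into the new point mass the deviation of the image of $w_i$ from its mean at $\xi'$, together with the old point mass if it is kept. Let $o_i=\operatorname{osc}(w_i)$ and $s_i=|x_i|+o_i$. Then $s_0\le1$, and

$$\begin{aligned}\text{kept:}&\quad |x_{i+1}|\le s_i,\quad o_{i+1}\le2o_i/Q;\\ \text{lost:}&\quad |x_{i+1}|\le o_i,\quad o_{i+1}\le2s_i/Q .\end{aligned}$$

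In both cases $s_{i+1}\le2s_i$ and $o_{i+1}\le2s_i/Q$. A loss with $i\ge1$ thus gives $s_{i+1}\le6s_{i-1}/Q$.

Divide the triples into $J$ groups of $J+1$. If the last $J$ triples of some group all keep the mass, then $o_i\le2^{O(J^2)}Q^{-J}$ at its end. Otherwise every group multiplies $s_i$ by at most $2^{O(J)}/Q$, and the same bound holds after the last group. Finally, $Q^{-J}\le T^{-5}$. ∎

**The pool and the sequence.** Time is divided into *epochs*. An epoch has $m$ phases followed by $3J(J+1)$ exchanges. The exchanges are omitted if there is a revealing action. They take at most $C_0m$ rounds per epoch, where $C_0$ depends only on the game and $\delta$. Choose

$$d=\lceil20/\delta\rceil,\qquad\eta\in(0,1/2]\text{ with }(1+\eta)^d(1-\mu^2/2)\le1,\qquad\Lambda=C_0+1,$$

and fix the phase by Lemma 6. An epoch then has $\Theta(m)$ rounds.

During the phases, write the memory as $(j,z)\in\mathbb G^2$. In phase $i$ a predictor uses index $j_i$, and it adds to $z_i$ the sum of its first $k$ feedback values modulo $p$. Besides this memory it needs a counter for the position in the epoch and a constant amount of storage. The pool has $Q^2\cdot O(\ln T)\le T^\delta$ states.

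The hidden predictor starts with uniform memory, and each phase is generated with its index. We must show that its memory stays nearly uniform to the player.

For the analysis, introduce an observer who sees the player's observations and is told, after each phase, whether it was an audit. Call a distribution *spiked* if it is constant outside one point. We modify the experiment in two ways.

1. Every exchange is replaced by an ideal one.
2. In each epoch, at the first moment given by Lemma 8, we flatten the observer's posterior outside its exceptional point. This requires changing the hidden memory with probability at most $Q^2T^{-4}$. All shifts in the remaining exchanges of that epoch are disclosed to the observer.

By Lemma 7, the modified and original experiments can be coupled so that the player's observations, the hidden memory and the losses in all phases agree with probability $1-O(T^{-2})$. We may therefore work in the modified experiment.

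Let $\pi$ be the observer's posterior at the start of an epoch, and let $P=\max\pi$. When exchanges are present, $\pi$ is spiked, and neither the exchanges nor the modifications increase the largest posterior probability. When they are absent, the next proof shows that $\pi$ stays uniform.

**Lemma 9** *If $P'$ is the value of $P$ at the start of the next epoch, then, given the observer's past,*

$$\mathbf E[P'^{\,d}]\le P^d+Q^{-d/2}.$$

**Proof:** Write $\pi=\lambda\mathbf 1_{(j^\circ,z^\circ)}+(1-\lambda)Q^{-2}$, where $\lambda$ may be negative. Let $A_i(j_i)$ be the probability of the observer's data in phase $i$ under index $j_i$, given the earlier data, divided by its average over all indices. The index affects only the law of the scenario, so

$$1-\eta\le A_i(j_i)\le1+\eta .$$

Put $A(j)=\prod_iA_i(j_i)$. By Bayes' rule, the posterior after the phases is

$$\pi'(j,z)=\frac{A(j)\,\big(\lambda[j=j^\circ]\,w(z)+(1-\lambda)Q^{-2}\big)}{\lambda A(j^\circ)+1-\lambda}, \tag{4}$$

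where $w$ is the conditional law of the final $z$ for the initial memory $(j^\circ,z^\circ)$. It is a product over the phases.

If there is a revealing action, every cell indicator lies in every $V_a$. All scenarios then give the same law of observations, so $A\equiv1$, and (4) with $\lambda=0$ shows that the posterior remains uniform. Assume from now on that there is no revealing action.

Call phase $i$ *deviant* if it is not an audit and, in one of its first $k$ rounds, the player fails to refine $a_{j_i^\circ}$. Call a deviant phase *blurred* if one of these $k$ rounds is ambiguous for $a_{j^\circ_i}$. Let $X$ and $X'$ count the deviant and the blurred phases. We use three facts.

- If phase $i$ is not deviant, then $A_i(j_i^\circ)=1$. Audits do not depend on the index. Outside an audit, index $j$ only moves weight from scenario $j-1$ to scenario $j$, and (2) applies. Hence $A(j^\circ)\le(1+\eta)^X$.
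- In a blurred phase, given the scenario and the observations, the first $k$ outcomes are independent. The feedback of $a_{j^\circ_i}$ in an ambiguous round takes no value with probability above $1-\mu$. As $p>R$, the same holds for the sum modulo $p$. Hence $\max w\le(1-\mu)^{X'}$.
- Given the past, a phase is blurred with probability at least $\mu$ times the probability that it is deviant. To see this, condition on the scenario and consider the first round in which the player fails to refine $a_{j^\circ_i}$.

We claim that

$$P'\le\max\big\{Q^{-1/2},\ P\,(1+\eta)^X(1-\mu/2)^{X'}\big\}. \tag{5}$$

Any two values of $A$ have ratio at most $3^m\le Q^{1/2}$, so $\pi'(j,z)\le Q^{1/2}\max_{z'}\pi(j,z')$. This proves (5) when $P\le1/Q$.

If $P>1/Q$, then $\lambda>0$, and the same bound handles all $j\ne j^\circ$. For $j=j^\circ$, equation (4) gives

$$\pi'(j^\circ,z)\le(1+\eta)^X\big(\lambda(1-\mu)^{X'}+(1-\lambda)Q^{-2}\big).$$

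The last factor equals $P$ if $X'=0$. If $X'\ge1$, it is at most

$$P(1-\mu)^{X'}+Q^{-2}\le\max\big\{P(1-\mu/2)^{X'},\ 3/(\mu Q^2)\big\},$$

as one sees by comparing $P(1-\mu)^{X'}$ with $2/(\mu Q^2)$. Since $(1+\eta)^X\le Q^{1/2}$, this proves (5).

By the third fact and the choice of $\eta$, the factor contributed by each phase to $(1+\eta)^{dX}(1-\mu/2)^{dX'}$ has conditional expectation at most $1$. Raise (5) to the power $d$ and take expectations. ∎

There are at most $T$ epochs, and $Q^{-d/2}\le T^{-2}$. Hence $\mathbf E[P^d]=O(1/T)$, and so $\mathbf EP=o(1)$, uniformly over the epochs. A spiked distribution is within $P$ of uniform in total variation.

If the memory were exactly uniform at the start of an epoch, its $m$ indices would be independent and uniform, and Lemma 6 would apply to every phase. The exchanges cost the hidden predictor at most $C_0m$. The player's expected excess loss in each epoch is therefore at least

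$$\Lambda m-C_0m-O(m)\,\mathbf EP=m-o(m).$$

There are $\Theta(T/m)$ complete epochs and $O(\ln T)$ remaining rounds. This proves Theorem 2. ∎

## 6 The Adaptive Adversary

In [PS00] the outcome $y_t$ may depend on $g_1,\dots,g_{t-1}$. We now allow this, running the predictors on the sequence that results. The class of solvable games becomes much smaller.

**Theorem 3** *Against an adaptive adversary, every finite game without a dominant action satisfies exactly one of the following.*

- *It is traceable, and at every positive $q$ some revealing action is optimal. Then regret $O(\sqrt{T\ln M})$ is achievable against every pool with $M$ states.*
- *There is a pool, independent of $T$, against which every player has regret $\Omega(T)$.*

**Proof:** Assume the conditions of the first case. In the proof of Lemma 3, each vertex uniquely minimizes some positive $q$, so it is the column of a revealing action optimal at $q$. The mixtures $\tilde L_a$ can thus be supported on useful revealing actions. A player using only these actions can simulate every predictor. By (1), it can also compute $\tilde L_a(y_t)-z(y_t)$ for every $a$. Multiplicative weights on $M$ experts with bounded, fully observed losses has regret $O(\sqrt{T\ln M})$ against adaptive adversaries [FS99]. Since $\tilde L_a\le L_a$, the bound follows.

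Next suppose that a revealing action is optimal at every positive $q$, but the game is not traceable. In Lemma 4, all actions of $E(\bar q)$ are then optimal at $\bar q$, and each $v_a$ is orthogonal to all cell indicators. Fix $b\in E(\bar q)$. Some $a\in E(\bar q)$ has $v_a(L_a-L_b)<0$. For small $x>0$, the distributions $\bar q\pm xv_a$ produce the same feedback laws, and

$$\operatorname{opt}(\bar q+xv_a)+\operatorname{opt}(\bar q-xv_a)<2\operatorname{opt}(\bar q).$$

As in [PS00], constant predictors force linear regret.

In the remaining case there is a positive $q$ at which no revealing action is optimal. Choose $\Delta>0$ such that every revealing action, if there is one, has expected loss at least $\operatorname{opt}(q)+\Delta$. Put $\mu=\min_yq(y)$. For each non-revealing action $b$, fix an action $a$ and outcomes $y^+,y^-$ that $a$ distinguishes and $b$ does not. In particular, announcements are possible.

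An epoch begins with $N$ independent draws from $q$. For $i\in[N]$ and $a\in[K]$, predictor $(i,a)$ plays $a$ in round $i$ and an action optimal at $q$ in the other rounds.

The adversary finds the first of these rounds, say $i$, in which the player uses a non-revealing action, and takes the corresponding $a,y^+,y^-$. If $y_i=y^\omega$ for a sign $\omega$, it calls a quiz with probability $\mu/q(y^\omega)$. After the $N$ draws it announces, in $O(\ln N)$ rounds, whether a quiz was called and, if so, the tuple $(i,a,y^+,y^-)$. It then plays $n$ draws from the distribution $q^\omega$ of Lemma 5, or $n$ copies of outcome $1$ if there is no quiz.

Given a quiz and the player's observations, $\omega$ is uniform. Predictor $(i,a)$ knows $\omega$ and plays optimally. Every other predictor uses a Bayes-optimal strategy for uniform $\omega$, and so does at least as well as the player. Without a quiz, all predictors play optimally for outcome $1$. For fixed $N$ and $n$ these are finite-state predictors.

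Let $\beta$ be the probability that the player uses a non-revealing action in the first $N$ rounds of the epoch. A quiz has probability $2\mu\beta$. By Lemma 5, the player's expected excess loss over the average predictor is at least

$$(1-\beta)N\Delta+\beta\,\frac{\mu c_0\sqrt n}{NK}-O(\ln N).$$

Choose $N$ and then $n$ so that this is at least $1$ for all $\beta\in[0,1]$. Epochs have constant length, so the regret is $\Omega(T)$. ∎

## 7 Conclusion and Open Problems

We have determined which finite games admit sublinear regret against predictors with logarithmic memory. Against a fixed sequence, the equation of [PS00] still decides the question, once it is imposed on the useful actions and $G$ is required to respect the refinement order. Against an adaptive adversary, the player must also be able to obtain all available feedback at no extra loss. This excludes the multi-armed bandit, as well as quality control with costly tests.

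The lower bound of Theorem 2 uses a pool that grows with $T$. It does not settle which games are solvable against every pool of constant size when the sequence is fixed in advance. We have also made no attempt to optimize the exponent of the logarithm in the upper bound. Traceable games include full information, where the regret is much smaller, and a classification of all traceable games by rate is left open.
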